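\documentclass[12pt,a4paper]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newtheorem{satz}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{kor}{Corollary}

\begin{document}

\title{The unobservable size of a double-truncated sample: Sharp limits for improving on maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truncated sample does not reveal its size $n$. For double-truncated and censored exponential lifespans with independent uniform birthdates and a known design, Sieg, Toparkus and Wei{\ss}bach give a maximum likelihood estimator that does not need $n$. We determine how far its asymptotic mean squared error can be lowered, without using $n$, for more than a proportion $p$ of all sample sizes. If these sample sizes may depend on the parameter, the best factor is a universal number $V(p)$. If they are common to all parameters, $V(p)$ is the fraction of the gap to the variance for known $n$ that must remain, and this is sharp locally in the parameter. The lower bounds hold for almost every parameter. We prove $V(p)\sim4p^2\log(1/p)$ as $p\to0$ and $1-V(1-\eta)\sim\eta^2\log(1/\eta)$ as $\eta\to0$. Improvement is hence possible for every proportion below one, and becomes negligible at an exactly known rate. Knowing $n$ would gain less than a factor of two, and this constant is best possible over all designs.
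\end{abstract}

\section{Introduction and sampling design}

Under truncation, chance decides how many units are seen. Of $n$ units drawn from a population a binomial number is observed, and $n$ stays hidden. This is the rule for left truncation \citep{woodroofe} and for double truncation \citep{efron,ww}, and a known $n$ is the exception \citep{shen}. \citet{stw} meet the situation in German business statistics. An enterprise is recorded only if it is founded or closed during a short study, and earlier foundation dates are missing. For exponential lifespans they remove $n$ by profiling and prove that the estimator $\hat\theta$ of the hazard is asymptotically normal as $n\to\infty$, with a variance $\sigma^2$. We ask how far $\sigma^2$ can be lowered.

One expects that it cannot be lowered at all. The estimator maximizes the conditional likelihood, which is asymptotically equivalent to maximizing the full likelihood \citep{sanathanan,fewster}. Moreover, in regular models superefficiency is confined to a null set of parameters (\citealp{lecam,bahadur}; see \citealp{vovk} for the history). Here, however, $n$ is both the index of the asymptotics and an unknown parameter, so that a subsequence of sample sizes is a restriction of the parameter space. The expected answer turns out to be false along suitable subsequences of any density below one.

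The correct answer is expressed by a function $V(p)$ that does not depend on the model. Let $\sigma_0^2$ be the variance bound for known $n$. On more than a proportion $p$ of the sample sizes, the best asymptotic mean squared error of an estimator that does not use $n$ is
\[
\sigma_0^2+V(p)\,(\sigma^2-\sigma_0^2)\qquad\text{or}\qquad V(p)\,\sigma^2 .
\]
The first value applies if the sample sizes are the same for all parameters, and is approached on short parameter intervals (Theorem \ref{common}). The second applies if they may depend on the parameter, and is approached on the whole interior of the parameter space (Theorem \ref{moving}). Both lower bounds hold for almost every parameter. Theorem \ref{const} gives $V$ at both ends with exact constants. In particular, exempting a small proportion $\eta$ of the sample sizes buys $1-V(1-\eta)\sim\eta^2\log(1/\eta)$.

The closest results concern a restricted normal mean. \citet{hammersley} treats an integer mean, and \citet{levit} and \citet{bickel} show that the minimax risk on a long interval of length $\lambda$ is $1-(4\pi^2+o(1))/\lambda^2$. We use their squared cosine prior and the associated tangent correction, together with the risk identity of \citet{brown} and \citet{stein}. Placing such intervals side by side, with gaps wider than the noise, gives a gain of order at most $\eta^2$. The optimal gaps are in fact much narrower than the noise. We obtain them from a band-limited function with prescribed sign, of the kind studied by Selberg and Logan \citep[see][]{vaaler,logan}, and the matching bound from lattices that avoid an arbitrary exceptional set. We know of no earlier sharp bound in terms of the proportion of sample sizes.

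\section{Model, assumptions and risk}

The model is that of \citet{stw}. The study lasts $s$ time units, and the population is born during the $G$ time units before its end. Unit $i=1,\dots,n$ has lifespan $X_i$, and $T_i$ is the time from its birth to the start of the study.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
\item\label{A1} The parameter space is $\Theta=[\eps,1/\eps]$ with $0<\eps<1$.
\item $X_i\sim\mathrm{Exp}(\theta)$ and $T_i\sim\mathrm{Unif}([-s,G-s])$, where $0<s<G$ are known.
\item All $X_i$ and $T_i$ are independent.
\item\label{A4} A unit is observed if $T_i\le0$ or $0<T_i\le X_i\le T_i+s$. Its record consists of the time $Y_i$ it lives within the study, the indicator $L_i$ of $T_i>0$ and the indicator $R_i$ of $X_i>T_i+s$.
\end{enumerate}
These assumptions are in force throughout. By Formulae (1) and (2) of \citet{stw}, the selection probability and the density of an observed record are
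\begin{align*}
\alpha_\theta&=\frac sG+\frac{(1-e^{-\theta s})(1-e^{-\theta(G-s)})}{G\theta}\in(0,1),\\
f_\theta(y,l,r)&=\frac{e^{-\theta y}}{G\alpha_\theta}\{1-e^{-\theta(G-s)}\}^{l}\{\theta(s-y)\}^{(1-l)(1-r)},
\end{align*}
for $0\le y\le s$ and $(l,r)\ne(1,1)$. The number $M$ of records is $\mathrm{Bin}(n,\alpha_\theta)$, and given $M$ they are independent with density $f_\theta$. We work with this exact law, so that no Poisson approximation is needed.

An estimator $\tilde\theta$ is \emph{observable} if it is a measurable function of $M$ and the records, the same function for every $n$. Its risk is
\[
\risk(\tilde\theta;n,\theta):=n\,\E_{n,\theta}(\tilde\theta-\theta)^2 .
\]
The estimator $\hat\theta$ of \citet{stw} is the smallest maximizer over $\Theta$ of the sum of $\log f_\theta$ over the records. Put $\hat n:=\max(M,1)/\alpha_{\hat\theta}$. Let $I_\theta$ be the Fisher information of $f_\theta$ and $\dot\alpha$ the derivative of $\alpha$. Dropping the index $\theta$ where it is clear, define
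\[
\sigma^2:=\frac1{\alpha I},\quad
\sigma_0^2:=\Big\{\alpha I+\frac{\dot\alpha^2}{\alpha(1-\alpha)}\Big\}^{-1},\quad
\tau^2:=\frac{1-\alpha}{\alpha}+\frac{\sigma^2\dot\alpha^2}{\alpha^2},\quad
c:=-\frac{\sigma^2\dot\alpha}{\alpha}.
\]
With $b:=c/\tau$ one has $b^2=\sigma^2-\sigma_0^2$. Let $Z,Z',Z''$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$, and put $U:=bZ+\sigma_0Z'$. The four lemmas of this section are proved in Appendix \ref{supp}.

\begin{lem}\label{half}
For all $\theta>0$ and $0<s<G$ we have $1/2<\sigma_0^2/\sigma^2\le1$. For each design $(s,G)$, equality holds at exactly one $\theta>0$. For each $\theta$, the infimum over the designs is $1/2$.
\end{lem}

\begin{lem}\label{clt}
Let $\theta\in(\eps,1/\eps)$ and $n\to\infty$. Then $\big(\sqrt n(\hat\theta-\theta),\,2\sqrt{\hat n}-2\sqrt n\big)$ converges in distribution to $(U,\tau Z)$, and the fourth moments of $\sqrt n(\hat\theta-\theta)$ and $(n/\hat n)^{1/2}$ are bounded. In particular $\risk(\hat\theta;n,\theta)\to\sigma^2$.
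\end{lem}

\begin{lem}\label{lan}
Let $n_k\to\infty$ and $\theta_k\to\theta\in(\eps,1/\eps)$, let $\tilde\theta_k$ be observable estimators, and let $v<\infty$. Suppose that for each $(h,\nu)$ in a set $H\subset\R^2$ there are $n_k',\theta_k'$ with
\[
\sqrt{n_k}(\theta_k'-\theta_k)\to h,\qquad \frac{n_k'-n_k}{\sqrt{n_k}}\to\tau\nu,\qquad \limsup_k\risk(\tilde\theta_k;n_k',\theta_k')\le v .
\]
Then some randomized estimator of $h$ from $(h+U,\nu+Z)$ has mean squared error at most $v$ on $H$. If $\alpha\tau\nu+\dot\alpha h=0$ on $H$, it can be based on $h+U$ alone.
\end{lem}

We now define $V$. When $\nu$ is estimated from $x=\nu+Z$ by $x+\psi(x)$, the risk is
\[
r_\psi(\nu):=\E\{Z+\psi(\nu+Z)\}^2 .
\]
For $0\le p<1$, let $V(p)$ be the infimum of all $v$ such that, for some bounded measurable periodic $\psi$, the set $\{r_\psi<v\}$ fills more than the proportion $p$ of a period. Clearly $V$ is nondecreasing and $V\le1$. Bounded approximation of $\psi$ in $L^1$ of a period approximates $r_\psi$ uniformly. Hence $\psi$ may be taken continuous.

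Periodicity is no real restriction. For compact $A\subset\R$, let $|A|$ be its Lebesgue measure and $\rho(A):=\inf_\psi\sup_{\nu\in A}r_\psi(\nu)$, with the infimum over all measurable $\psi$. Randomization does not lower $\rho(A)$, and by the minimax theorem $\rho(A)$ is the supremum of the Bayes risks of priors on $A$.

\begin{lem}\label{period}
Let $p<q$ and $v<V(p)$. There is a $K_0$ such that $\rho(A)>v$ whenever $K\ge K_0$ and $A\subset[0,K]$ is compact with $|A|\ge qK$.
\end{lem}

The sets $A$ will arise as limits. If $A_k\subset[0,K+o(1)]$ and $|A_k|\ge qK-o(1)$, then along a subsequence the closures converge in the Hausdorff metric to a compact $A\subset[0,K]$. Each point of $A$ is a limit of points of $A_k$. Also $|A|\ge qK$, because every neighborhood of $A$ eventually contains $A_k$. We call $A$ a \emph{limit set}.

\section{Lower bounds and improved estimation}

The upper and lower density of $N\subset\N$ are the upper and lower limit of $\#(N\cap[1,x])/x$. We first require one set of sample sizes for all parameters.

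\begin{satz}\label{common}
Assume \ref{A1}--\ref{A4} and let $0\le p<1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $N$ has upper density greater than $p$ and $\tilde\theta$ is observable, then for almost every $\theta$
\[
\limsup_{n\in N}\risk(\tilde\theta;n,\theta)\ \ge\ \sigma_0^2+V(p)(\sigma^2-\sigma_0^2)=\sigma^2-\{1-V(p)\}\frac{c^2}{\tau^2}.
\]
\item Let $J\subset\Theta$ be an open interval, $\bar\tau:=\sup_J\tau_\theta$ and $v>V(p)$. There are a set $N$ of density greater than $p$ and an observable $\tilde\theta$ such that for every $\theta\in J$
\[
\limsup_{n\in N}\risk(\tilde\theta;n,\theta)\ \le\ \sigma^2-(1-v)\frac{c^2}{\bar\tau^2}.
\]
\end{enumerate}
\end{satz}

The two bounds meet as $J$ shrinks to a point. They also solve a problem for any fixed $J$ exactly. By Lemma \ref{half}, $c$ has only one zero. So the supremum of all $\gamma$ for which a gain of $\gamma c_\theta^2$ is possible throughout $J$, on a set of density greater than $p$, equals $\{1-V(p)\}/\bar\tau^2$.

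\begin{proof}
(a) Suppose the claim fails. Then there are $\delta>0$, $n_0$ and a set $B\subset(\eps,1/\eps)$ of positive measure on which the risk is at most $\sigma_0^2+b^2V(p)-\delta$ for all $n\in N$ with $n\ge n_0$. Fix a density point $\theta$ of $B$. Choose $v<V(p)$ with $b^2\{V(p)-v\}<\delta$, a number $q$ strictly between $p$ and the upper density of $N$, and $K\ge K_0$ as in Lemma \ref{period}.

There are $n_k\to\infty$ such that $N$ contains at least the proportion $q$ of the $\lceil K\tau\sqrt{n_k}\rceil$ consecutive integers starting at $n_k$. Otherwise, tiling the large integers by such blocks would bound the upper density by $q$. The sets
\[
A_k:=\{\nu\in[0,K]:\lfloor n_k+\tau\nu\sqrt{n_k}\rfloor\in N\}
\]
therefore have a limit set $A$ with $|A|\ge qK$, and $\rho(A)>v$. Since $\theta$ is a density point, every $h\in\R$ is a limit of $\sqrt{n_k}(\theta_k'-\theta)$ with $\theta_k'\in B$. Lemma \ref{lan} gives an estimator of $h$ with mean squared error at most $\sigma_0^2+b^2V(p)-\delta$ on $H=\R\times A$.

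The observation $(h+U,\nu+Z)$ is equivalent to $(h-b\nu+\sigma_0Z',\,\nu+Z)$. Give $\nu$ any prior on $A$ and, independently, give $h-b\nu$ the prior $N(0,t^2)$. The Bayes risk for $h=(h-b\nu)+b\nu$ is $t^2\sigma_0^2/(t^2+\sigma_0^2)$ plus $b^2$ times the Bayes risk for $\nu$. Its supremum over $t$ and the priors is $\sigma_0^2+b^2\rho(A)>\sigma_0^2+b^2V(p)-\delta$, a contradiction.

(b) Choose a continuous $\psi$ of period $\lambda$ and a $\lambda$-periodic set $A\subset\{r_\psi<v\}$ that consists of finitely many intervals per period and fills more than the proportion $p$. Put $N:=\{n:2\sqrt n/\bar\tau\in A\}$. Nonzero multiples of $\sqrt n$ are uniformly distributed modulo one \citep[Chapter 1]{kuipers}, so $N$ has density greater than $p$. Define
\[
\tilde\theta:=\hat\theta+\frac{c_{\hat\theta}}{\bar\tau\sqrt{\hat n}}\,\Psi(2\sqrt{\hat n},\hat\theta),\qquad
\Psi(w,t):=\E\,\psi\bigg(\frac{w+(\bar\tau^2-\tau_t^2)_+^{1/2}Z''}{\bar\tau}\bigg).
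\]
The function $\Psi$ is bounded, continuous and periodic in $w$. Fix $\theta\in J$ and put $\bar Z:=\{\tau Z+(\bar\tau^2-\tau^2)^{1/2}Z''\}/\bar\tau$. Along any subsequence with $2\sqrt n/\bar\tau\to\nu$ modulo $\lambda$, Lemma \ref{clt} shows that $\sqrt n(\tilde\theta-\theta)$ converges in distribution, and with second moments, to
\[
\E\big[U+(c/\bar\tau)\,\psi(\nu+\bar Z)\,\big|\,Z,Z'\big].
\]
Here $\bar Z$ is standard normal and has covariance $c/\bar\tau$ with $U$, so that $U-(c/\bar\tau)\bar Z$ is independent of $\bar Z$. By Jensen's inequality the limit of the risk is at most
\begin{equation}\label{phase}
\sigma^2-\{1-r_\psi(\nu)\}\,c^2/\bar\tau^2 .
\end{equation}
For subsequences of $N$, the point $\nu$ lies in the closure of $A$, where $r_\psi\le v$.
\end{proof}

A larger gain is possible if each parameter has its own favorable sample sizes. For given $\tilde\theta$ and $v$ put $N_\theta:=\{n:\risk(\tilde\theta;n,\theta)\le v\sigma_\theta^2\}$.

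\begin{satz}\label{moving}
Assume \ref{A1}--\ref{A4} and let $0\le p<1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $v<V(p)$ and $\tilde\theta$ is observable, then $N_\theta$ has lower density at most $p$ for almost every $\theta$.
\item If $v>V(p)$, there is an observable $\tilde\theta$ for which $N_\theta$ has lower density greater than $p$ for every $\theta\in(\eps,1/\eps)$.
\end{enumerate}
\end{satz}

\begin{proof}
(a) Suppose the claim fails. Then there are $q'>p$, $x_0$ and a set $B$ of positive measure with $|\{u\in(0,x]:\lceil u\rceil\in N_\theta\}|\ge q'x$ for all $x\ge x_0$ and $\theta\in B$. Fix $q\in(p,q')$. Around a density point of $B$, choose a compact interval $J\subset(\eps,1/\eps)$ with $q'|B\cap J|>q|J|$.

We follow the curves on which the expected number $\mu$ of records is constant. Put $J_\mu:=\{\theta\in J:\lceil\mu/\alpha_\theta\rceil\in N_\theta\}$. By Fubini's theorem, $\int_0^x|J_\mu|\diff\mu\ge q'x|B\cap J|$ for $x\ge x_0$. Hence $|J_{\mu_k}|\ge q|J|$ for some $\mu_k\to\infty$.

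Take $K_0$ from Lemma \ref{period} and $K'$ with $K'\sqrt{I_\theta}\ge K_0$ on $J$. Cut $J$ into intervals of length $K'/\sqrt{\mu_k}$ and a shorter remainder. In one of these intervals, with left endpoint $\theta_k$, the set $J_{\mu_k}$ fills at least the proportion $q-o(1)$. We may assume $\theta_k\to\theta$. Put $n_k:=\lceil\mu_k/\alpha_{\theta_k}\rceil$ and $K:=K'\sqrt{I_\theta}$. Shift this part of $J_{\mu_k}$ by $-\theta_k$ and multiply it by $\sqrt{n_k}/\sigma_\theta$. The resulting sets have a limit set $A\subset[0,K]$ with $|A|\ge qK$.

For $h\in\sigma A$ choose $\theta_k'\in J_{\mu_k}$ with $\sqrt{n_k}(\theta_k'-\theta_k)\to h$, and put $n_k':=\lceil\mu_k/\alpha_{\theta_k'}\rceil$. Then $(n_k'-n_k)/\sqrt{n_k}\to-\dot\alpha h/\alpha$, and the risk at $(n_k',\theta_k')$ is at most $v\sigma^2+o(1)$. By the last part of Lemma \ref{lan}, $h$ can be estimated from $h+U\sim N(h,\sigma^2)$ with mean squared error at most $v\sigma^2$ on $\sigma A$. Thus $\rho(A)\le v$, contrary to Lemma \ref{period}.

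(b) Choose $v'\in(V(p),v)$ and a continuous $\psi$ of period $\lambda$ such that the open set $\{r_\psi<v'\}$ fills more than the proportion $p$. Let $g$ be a primitive of $\sqrt{I_\theta}$. With the coarsened count $j:=\lfloor M^{1/4}\rfloor$ define
\[
\tilde\theta:=\hat\theta+\frac{\sigma_{\hat\theta}}{\sqrt{\hat n}}\,\psi\big(j^2g(\hat\theta)+\sqrt2\,\lambda j\big).
\]
Fix $\theta$, and put $j_n:=\lfloor(n\alpha)^{1/4}\rfloor$ and $\nu_n:=j_n^2g(\theta)+\sqrt2\,\lambda j_n$. Discard those $n$ for which $n\alpha$ is within $n^{3/5}$ of a fourth power. They have density zero, since consecutive fourth powers are of order $n^{3/4}$ apart. Along the other $n$ we have $j=j_n$ with probability tending to one, and
\[
j_n^2\{g(\hat\theta)-g(\theta)\}=\sqrt n(\hat\theta-\theta)/\sigma+o_P(1).
\]
Lemma \ref{clt}, applied along subsequences on which $\nu_n$ converges modulo $\lambda$, gives $\risk(\tilde\theta;n,\theta)=\sigma^2r_\psi(\nu_n)+o(1)$.

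By Weyl's theorem, a polynomial in $j$ with an irrational nonconstant coefficient is uniformly distributed modulo one \citep[Chapter 1]{kuipers}. This applies to $j^2g(\theta)/\lambda+\sqrt2j$ for every $\theta$. Each value $j$ is taken by $j_n$ for $(4+o(1))j^3/\alpha$ consecutive $n$. Partial summation shows that $\nu_n$ is uniformly distributed modulo $\lambda$, and the claim follows.
\end{proof}

The size of the gains is given by the next theorem, proved in Appendix \ref{appV}.

\begin{satz}\label{const}
As $p\to0$ and $\eta\to0$, respectively,
\[
V(p)=(4+o(1))\,p^2\log\frac1p,\qquad V(1-\eta)=1-(1+o(1))\,\eta^2\log\frac1\eta .
\]
In particular $0<V(p)<1$ for all $0<p<1$.
\end{satz}

\begin{kor}\label{kor}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For each $p<1$ there are one set $N$ of density greater than $p$ and one observable $\tilde\theta$ with $\limsup_{n\in N}\risk(\tilde\theta;n,\theta)<\sigma^2$ for all $\theta\in(\eps,1/\eps)$, with at most one exception.
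\item If $N$ has upper density one, every observable estimator has upper limiting risk at least $\sigma^2$ along $N$, for almost every $\theta$.
\item If $N$ is infinite, every sequence of estimators, even one that uses $n$, has upper limiting risk at least $\sigma_0^2>\sigma^2/2$ along $N$, for almost every $\theta$.
\end{enumerate}
\end{kor}

\begin{proof}
Parts (a) and (b) combine Theorems \ref{common} and \ref{const} with Lemma \ref{half}. For (c), repeat the proof of Theorem \ref{common}(a) with $0$ in place of $V(p)$, any $n_k\in N$ tending to infinity, and $A=\{0\}$. Only the sample size $n_k$ occurs at stage $k$, so $\tilde\theta_k$ may depend on it.
\end{proof}

The exempted sample sizes need not suffer much. The functions of Appendix \ref{constr} realize any fixed fraction below one of the gain $\eta^2\log(1/\eta)$ and satisfy $\sup r_\psi\le1+O(\eta\log(1/\eta))$. By \eqref{phase}, the relative loss of the estimator in Theorem \ref{common}(b) is then at most of this order along all sample sizes.

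\section{Data example}

\citet{stw} analyze the German enterprise foundations and closures of 2018 and 2019, so that $s=2$. Table \ref{tab} evaluates $\sigma_0^2/\sigma^2$ at their estimates. The values are computed under the model and ignore the annual rounding of the data.

\begin{table}[h]
\centering
\caption{Point estimates of \citet[Table 2]{stw} and variance ratios from \eqref{info1} and \eqref{info2}}\label{tab}
\begin{tabular}{lccccccc}
\hline\hline
$G$&5&10&15&30&50&100&200\\\hline
$\hat\theta$&0.2818&0.1849&0.1492&0.1111&0.0972&0.0922&0.0921\\
$\sigma_0^2/\sigma^2$&0.87&0.88&0.92&0.99&0.99&0.96&0.96\\
\hline\hline
\end{tabular}
\end{table}

At these values, even a known $n$ would lower the variance by less than $14\%$. Without $n$, and on a common set containing more than a proportion $p$ of the sample sizes, at most the fraction $1-V(p)$ of this reduction is available. For $p=0.99$ the leading term of that fraction in Theorem \ref{const} is $4.6\cdot10^{-4}$. This figure is only indicative, since the theorem is asymptotic and we have no closed form for $V(p)$. The estimators constructed above serve to show that the bounds are sharp. For practice, the bounds support the use of $\hat\theta$ as long as the model holds.

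\appendix

\section{Asymptotics of the constant $V(p)$ (Theorem \ref{const})}\label{appV}

For bounded $\psi$, integration by parts gives
\begin{equation}\label{stein}
r_\psi=1+2(\varphi*\psi)'+\varphi*\psi^2 .
\end{equation}
We also use clipping. Replacing $\psi$ by its projection onto $[-C,C]$ projects the estimate onto $[x-C,x+C]$. If $|Z|<C$, this interval contains $\nu$ and the error does not grow. If $|Z|\ge C$, the new error is at most $2|Z|$. So the risk grows by at most
\begin{equation}\label{clip}
4\,\E[Z^2;|Z|\ge C].
\end{equation}

\subsection{Upper bound for the gain as $\eta\to0$}

Fix $\delta\in(0,1/4)$ and put $\Lambda:=\log(1/\eta)$. Let $\psi$ be bounded and periodic with $r_\psi<1-\gamma$, where $\gamma>0$, outside a periodic set $E$ of proportion less than $\eta$. All error terms below are uniform in $\psi$. After clipping at $\Lambda$ we have $r_\psi\le1-\gamma+o(\eta^2)$ outside $E$, and $r_\psi\le(1+\Lambda)^2$ everywhere. Put
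\[
\omega:=(1+\delta)\sqrt\Lambda,\qquad w:=2\pi/\omega,\qquad K:=w/\eta-2\Lambda .
\]
By averaging, some interval of length $w/\eta$ meets $E$ in measure less than $w$. After a translation it is $[-\Lambda,K+\Lambda]$.

\emph{Lattices that avoid $E$.} For $t\in[0,K]$ let $E_t:=E\cap[t-\Lambda,t+\Lambda]$. Call $t$ heavy if $|E_t|\ge w/2$. Since $\int_0^K|E_t|\diff t\le2\Lambda w$, the heavy points have measure at most $4\Lambda$. Put $d:=w$ if $t$ is heavy and $d:=w/2$ otherwise. In both cases $|E_t|<d$, so $E_t$ does not cover $\R/d\Z$. Hence some lattice $x_i=x_0+id$, $i\in\Z$, avoids $E_t$.

Let $\varphi_a$ be the centered normal density with variance $a$, and let $\Pi$ be the measure with mass $d\,\varphi_{1/\delta}(x_i-t)$ at each $x_i$. Its mass outside $[t-\Lambda,t+\Lambda]$ is at most $e^{-\delta\Lambda^2/4}$ for small $\eta$. With $g:=\varphi_{1+1/\delta}$ and $a:=1/(1+\delta)$,
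\[
\varphi_{1/\delta}(y-t)\,\varphi(x-y)=g(x-t)\,\varphi_a\big(y-t-a(x-t)\big).
\]
Poisson summation therefore shows that $f:=\Pi*\varphi$ equals $g(x-t)\{1+\vartheta(x)\}$, where
\[
\vartheta(x)=2\sum_{l\ge1}e^{-2\pi^2l^2a/d^2}\cos\frac{2\pi l\{x_0-t-a(x-t)\}}{d}.
\]
Thus $|\vartheta|+|\vartheta'|\le e_t$, with $e_t:=C\omega\eta^{(1+\delta)/2}$ for heavy $t$ and $e_t:=C\omega\eta^2$ otherwise. For small $\eta$ we have $e_t\le\delta$, and
\begin{equation}\label{eaverage}
\frac1K\int_0^Ke_t^2\diff t\le C^2\omega^2\Big(\frac{4\Lambda\eta^{1+\delta}}K+\eta^4\Big)=o(\eta^2).
\end{equation}

\emph{A differential inequality.} By \eqref{stein}, the choice of the lattice and $\Pi(\R)=\int f\ge1-\delta$,
\[
\int(\psi^2f-2\psi f')\diff x=\int(r_\psi-1)\diff\Pi\le-(1-\delta)\gamma+o(\eta^2).
\]
Put $m(t):=\int\psi(x)g(x-t)\diff x$ and $Q(t):=\int\psi(x)^2g(x-t)\diff x\ge m(t)^2$. Since $\int g'^2/g\le1$, the Cauchy--Schwarz inequality bounds the left side below by
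\[
(1-\delta)Q+2m'-4e_t\sqrt Q\ \ge\ (1-2\delta)Q+2m'-4e_t^2/\delta .
\]
Hence, for all $t\in[0,K]$,
\[
2m'(t)+(1-2\delta)m(t)^2\le-(1-\delta)\gamma+4e_t^2/\delta+o(\eta^2).
\]
Multiply by $u(t):=\sin^2(\pi t/K)$ and integrate over $[0,K]$. The left side becomes
\[
\int_0^K\{(1-2\delta)m^2u-2mu'\}\ \ge\ -\frac1{1-2\delta}\int_0^K\frac{u'^2}u=-\frac{4\pi^2}{(1-2\delta)K^2}\cdot\frac K2 .
\]
With $\int_0^Ku=K/2$, \eqref{eaverage} and $2\pi/K\sim\eta\omega$ we obtain
\[
\gamma\le\frac{(1+\delta)^2+o(1)}{(1-\delta)(1-2\delta)}\,\eta^2\Lambda .
\]
As $\delta$ is arbitrary, $1-V(1-\eta)\le(1+o(1))\eta^2\log(1/\eta)$.

\subsection{Construction for $\eta\to0$}\label{constr}

Fix $\kappa\in(0,1)$ and put $a:=1/(2\kappa)>1/2$. Constants may depend on $\kappa$. For a large period $\lambda$ let
\[
\omega:=\sqrt{\kappa\log\lambda},\qquad w:=2\pi/\omega,\qquad k:=\kappa\pi/\lambda,\qquad\beta:=4k\tan(\kappa\pi/2),
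\]
and let $\|x\|$ be the distance from $x$ to $\lambda\Z$.

\emph{The tangent part.} Let $\psi_1$ be the periodic extension of $-2k\tan\{k(x-\lambda/2)\}$ from $(0,\lambda)$. It is bounded by $\beta/2$, satisfies $2\psi_1'+\psi_1^2=-4k^2$ off $\lambda\Z$, and jumps by $\beta$ on $\lambda\Z$. By \eqref{stein},
\begin{equation}\label{r1}
r_{\psi_1}(\nu)=1-4k^2+2\beta\sum_{i\in\Z}\varphi(\nu-i\lambda).
\end{equation}
We will replace $\varphi$ in this formula by a function that is positive only on a short interval.

\emph{A band-limited function.} Let $u(t):=\cos(t/2)$ on $[-\pi,\pi]$ and $u:=0$ elsewhere. For $\delta>0$ put
\[
q_0(t):=a^2(u*u)(t)+(u'*u')(t)-\delta(2\pi-|t|)_+^2 .
\]
This function is even, continuous, supported in $[-2\pi,2\pi]$ and smooth on $[0,2\pi]$. Fix $\delta$ so small that $q_0(0)=\pi(a^2-1/4)-4\pi^2\delta>0$. Direct integration gives
\[
\int q_0(t)e^{\mathrm itx}\diff t=(a^2-x^2)\frac{\cos^2\pi x}{(1/4-x^2)^2}-\frac{8\pi\delta}{x^2}\Big(1-\frac{\sin2\pi x}{2\pi x}\Big).
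\]
The right side is $O((1+x^2)^{-1})$, and it is at most $-8(\pi-1)\delta/x^2$ for $|x|\ge a$. Put $q:=q_0/q_0(0)$ and let $B$ have Fourier transform $q(wt)$, which vanishes for $|t|\ge\omega$. Then, with a constant $c_0>0$,
\begin{equation}\label{sign}
B\le C\omega,\qquad B(\nu)\le-c_0w/\nu^2\quad\text{for }|\nu|\ge aw .
\end{equation}

\emph{The correction.} With $t_l:=2\pi l/\lambda$ define
\[
\psi_2(x):=\frac{2\beta}\lambda\sum_{l\ge1}h(t_l)\sin(t_lx),\qquad h(t):=\frac{q(wt)e^{t^2/2}-1}t .
\]
Convolution with $\varphi$ multiplies the $l$th term by $e^{-t_l^2/2}$. So, by Poisson summation and $q(0)=1$,
\begin{equation}\label{r2}
(\varphi*\psi_2)'(\nu)=\frac{2\beta}\lambda\sum_{l\ge1}\{q(wt_l)-e^{-t_l^2/2}\}\cos(t_l\nu)=\beta\sum_{i\in\Z}(B-\varphi)(\nu-i\lambda).
\end{equation}
The numerator of $h$ vanishes at zero, and its first two derivatives are $O(\omega^2e^{\omega^2/2})$ on $[0,\omega]$. Hence so are $h$ and $h'$. For $t\ge\omega$ we have $h(t)=-1/t$, and so the total variation of $h$ is $O(\omega^3e^{\omega^2/2})$.

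This gives two bounds. First, at most $\lambda\omega$ of the $t_l$ lie below $\omega$, and the tails of $\sum_l\sin(ly)/l$ are uniformly bounded. Hence $|\psi_2|\le C\beta\omega^3e^{\omega^2/2}$. Second, the partial sums of $\sum_l\sin(t_lx)$ are bounded by $\lambda/(2\|x\|)$, and partial summation yields $|\psi_2(x)|\le C\beta\omega^3e^{\omega^2/2}/\|x\|$. Since $1+\|\nu\|^2\le2(1+\|\nu+Z\|^2)(1+Z^2)$, it follows that
\[
(\varphi*\psi_2^2)(\nu)\le\frac{C\beta^2\omega^6e^{\omega^2}}{1+\|\nu\|^2}.
\]

\emph{The risk.} Put $\psi:=\psi_1+\psi_2$. From \eqref{stein}, \eqref{r1}, \eqref{r2} and $2|\psi_1\psi_2|\le\psi_1^2/\omega+\omega\psi_2^2$ we get
\[
r_\psi(\nu)\le1-4k^2+\frac{\beta^2}{4\omega}+2\beta\sum_{i\in\Z}B(\nu-i\lambda)+\frac{C\beta^2\omega^7e^{\omega^2}}{1+\|\nu\|^2}.
\]
Now $\beta=O(1/\lambda)$ and $e^{\omega^2}=\lambda^\kappa$, so that $\beta\omega^7e^{\omega^2}=o(w)$. By \eqref{sign}, the last two terms have a negative sum whenever $\|\nu\|\ge aw$ and $\lambda$ is large. There $r_\psi\le1-(4-o(1))k^2$. Everywhere, $r_\psi\le1+O(\beta\omega)$.

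Choose $\lambda$ so that the excluded proportion $2aw/\lambda$ equals $\kappa\eta$. Then $2\pi/\lambda=\kappa^2\eta\omega$ and $\log\lambda\sim\log(1/\eta)$. Therefore $4k^2\sim\kappa^7\eta^2\log(1/\eta)$ and $\beta\omega=O(\eta\log(1/\eta))$. Letting $\kappa\uparrow1$ gives $1-V(1-\eta)\ge(1-o(1))\eta^2\log(1/\eta)$.

\subsection{The case $p\to0$}

Fix $\delta\in(0,1)$ and put $\lambda:=4(1+\delta)\sqrt{\log(1/p)}$. Let $x+\psi(x)$ be the multiple of $\lambda$ nearest to $x$. Its absolute value is at most $2|x|$, and it vanishes for $|x|<\lambda/2$. For $|\nu|\le1$ its second moment is thus at most $e^{-(1+o(1))\lambda^2/8}=o(p^2)$. By Minkowski's inequality $r_\psi(\nu)^{1/2}\le|\nu|+o(p)$. The points within $(1+\delta)p\lambda/2$ of $\lambda\Z$ fill more than the proportion $p$. Hence $V(p)\le(4+o(1))(1+\delta)^4p^2\log(1/p)$.

Conversely, let $r_\psi<v$ at two points with distance $d$, and let $f_1,f_2$ be the two normal densities. Minimizing the sum of the two risks pointwise gives
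\[
2v>d^2\int\frac{f_1f_2}{f_1+f_2}\ge\frac{d^2}2\int\min(f_1,f_2)=d^2\,\Phi(-d/2).
\]
For small $v$ this excludes every $d$ between $d_1:=(2+\delta)\sqrt v$ and $d_2:=(1-\delta)\sqrt{8\log(1/v)}$. So $\{r_\psi<v\}$ meets each interval of length $d_2$ in a set of diameter at most $d_1$, and it fills at most the proportion $d_1/d_2$. For small $p$ and $v$ slightly above $V(p)$ we conclude $p\le d_1/d_2$, that is,
\[
v\ge8\Big(\frac{1-\delta}{2+\delta}\Big)^2p^2\log\frac1v .
\]
The upper bound gives $\log(1/v)\ge(2-o(1))\log(1/p)$. Letting $\delta\downarrow0$ proves the first formula of the theorem. Its last claim follows from the monotonicity of $V$. \qed

\section{Supplement}\label{supp}

\subsection{Proof of Lemma \ref{half}}

Put $x:=\theta s$, $z:=\theta(G-s)$, $u:=1-e^{-x}$, $y:=1-e^{-z}$, $P:=uy$ and
\[
D:=\frac x{e^x-1}+\frac z{e^z-1}-1 .
\]
Then $\alpha=(x+P)/(x+z)$ and $\theta\dot\alpha=PD/(x+z)$. As a function of $\theta$, $D$ decreases strictly from $1$ to $-1$. So $\dot\alpha$ has exactly one zero, which settles the case of equality. Further,
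\begin{align}
G\theta^3\,\frac{\dot\alpha^2}{\alpha(1-\alpha)}&=\frac{D^2P^2}{x+P}+\frac{D^2P^2}{z-P},\label{info1}\\
G\theta^3\,\alpha I&=\frac{D^2Px}{x+P}+(x-u)+P\Big(1-\frac{x^2e^{-x}}{u^2}\Big).\label{info2}
\end{align}
The three nonnegative terms of \eqref{info2} come from factorizing $f_\theta$. The indicator $L$ has odds $P/x$, whose logarithmic derivative is $D/\theta$. Given $L=0$, the record is a censored exponential, uncensored with probability $(x-u)/x$. Given $L=1$, it is an exponential truncated to $[0,s]$.

We must show that \eqref{info1} is smaller than \eqref{info2}. Since $P<x$ and $D^2<1$, it suffices to prove $P^2/(z-P)<x-u$. Define
\[
H(y):=\frac{-\log(1-y)-y}{y^2}=\int_0^1\frac{r\diff r}{1-ry}\ge\frac3{6-4y},
\]
where the inequality is Jensen's. With $t:=\sqrt{1-u}$ the claim reads $H(y)+t^2/y>1/H(u)$. If $t<1/5$, then $H(u)\ge x-u>\log25-1>2$, and $H(y)>1/2$ suffices. If $1/5\le t\le1$, then $2\sqrt3t-2t^2>1/2$, and the Cauchy--Schwarz inequality gives
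\[
H(y)+\frac{t^2}y\ge\frac{3/4}{3/2-y}+\frac{t^2}y\ge\frac23\Big(\frac{\sqrt3}2+t\Big)^2>\frac{2+4t^2}3\ge\frac1{H(u)} .
\]
Finally let $x\to0$ with $z$ fixed. The first terms of \eqref{info1} and \eqref{info2} are of exact order $x$, and the others are $O(x^2)$. The ratio of the two expressions tends to $y$, which is arbitrarily close to one for large $z$. \qed

\subsection{Proof of Lemma \ref{clt}}

Up to a term free of $\theta$, we have $\log f_\theta=a(\theta)^\top S-\log\alpha_\theta$, with the bounded statistic $S=(y,l,(1-l)(1-r))$ and the smooth function $a(\theta)=(-\theta,\log(1-e^{-\theta(G-s)}),\log\theta)$. The $\theta$-derivative of $\log f_\theta$ has slope $-1$ in $y$, so $I_\theta>0$. Different parameters give different densities. Hence, for fixed $\theta$, the Kullback--Leibler divergence satisfies $\mathrm{KL}(\theta,\theta')\ge c_1(\theta'-\theta)^2$ on the compact set $\Theta$, for some $c_1>0$.

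Given $M=m\ge1$, let $\bar S$ be the mean of $S$ over the records. Comparing the likelihood at $\hat\theta$ and $\theta$ gives
\[
\mathrm{KL}(\theta,\hat\theta)\le\{a(\hat\theta)-a(\theta)\}^\top(\bar S-\E\bar S),
\]
and so $|\hat\theta-\theta|\le C|\bar S-\E\bar S|$. Thus $\E[(\hat\theta-\theta)^4\mid M]\le C/\max(M,1)^2$. As $M<n\alpha/2$ has exponentially small probability, both moment bounds follow.

A Taylor expansion of the score equation now shows that, given $M=m$, the law of $\sqrt m(\hat\theta-\theta)$ tends to $N(0,1/I)$ as $m\to\infty$. So $\sqrt n(\hat\theta-\theta)$ is asymptotically $N(0,\sigma^2)$ and asymptotically independent of $M$ after standardization. The delta method gives
\[
2\sqrt{\hat n}-2\sqrt n=\frac{M-n\alpha}{\alpha\sqrt n}-\frac{\dot\alpha}\alpha\sqrt n(\hat\theta-\theta)+o_P(1).
\]
The limit has variance $\tau^2$, and its covariance with the limit of $\sqrt n(\hat\theta-\theta)$ is $c=b\tau$. \qed

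\subsection{Proof of Lemma \ref{lan}}

Under $(n_k,\theta_k)$, let $\xi_k$ be the standardized count $M$, and let $\zeta_k$ be $\sigma/\sqrt{n_k}$ times the sum of the scores of the records. Conditioning on $M$ shows that $(\xi_k,\zeta_k)$ converges to a pair $(\xi,\zeta)$ of independent standard normal variables. Apply the local limit theorem to the two binomial probabilities, and a Taylor expansion with bounded third derivative to the records. The log likelihood ratio of $(n_k',\theta_k')$ to $(n_k,\theta_k)$ is then
\[
a\xi_k-\frac{a^2}2+\frac h\sigma\zeta_k-\frac{h^2}{2\sigma^2}+o_P(1),\qquad a:=\frac{\alpha\tau\nu+\dot\alpha h}{\sqrt{\alpha(1-\alpha)}} .
\]
In particular the laws are mutually contiguous. The variable $\Delta_k:=\sqrt{n_k}(\tilde\theta_k-\theta_k)$ is tight under the sequence belonging to any point of $H$, and hence under $(n_k,\theta_k)$. Pass to a subsequence along which $(\Delta_k,\xi_k,\zeta_k)$ converges to $(\Delta,\xi,\zeta)$.

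By Le Cam's third lemma \citep[Theorem 6.6]{vaart}, the limit under $(n_k',\theta_k')$ arises by weighting with the limiting likelihood ratio, which is a function of $(\xi,\zeta)$. Under the weighted law, $(\xi,\zeta)$ is normal with mean $(a,h/\sigma)$ and identity covariance, while the conditional law of $\Delta$ given $(\xi,\zeta)$ is unchanged. Thus $\Delta$ is a randomized estimator in this normal model. By the portmanteau lemma and $n_k'/n_k\to1$, it satisfies $\E(\Delta-h)^2\le v$ on $H$. The invertible linear image
\[
\Big(\sigma\zeta,\ \frac{\sqrt{\alpha(1-\alpha)}\,\xi-\dot\alpha\sigma\zeta}{\alpha\tau}\Big)
\]
has the law of $(h+U,\nu+Z)$. If $a=0$ on $H$, then $\xi$ can be absorbed into the randomization. \qed

\subsection{Proof of Lemma \ref{period}}

Choose $\delta>0$ with $v+2\delta<V(p)$, and $C$ such that \eqref{clip} is less than $\delta$. Suppose $\rho(A)\le v$, and take $\psi_0$ with risk at most $v+\delta$ on $A$. Clip $\psi_0$ at $C$, restrict it to $[-C,K+C)$ and extend it with period $K+2C$ to a function $\psi$. For $\nu\in A$ and $|Z|<C$, the point $\nu+Z$ lies in this interval. The argument for \eqref{clip} therefore gives $r_\psi<v+2\delta$ on $A$. Once $qK/(K+2C)>p$, this contradicts the definition of $V(p)$. \qed

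\end{document}
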